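\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}[1]{\par\smallskip\emph{Proof:} Given in Appendix #1.\par\smallskip}

\title{Necessary and Sufficient Conditions for Steady-State Distributed Kalman Fusion Estimation with I.I.D. Dimensionality Reduction and Constant Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

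\begin{document}
\maketitle

\begin{abstract}
Chen, Ho, Hu and Yu introduced a distributed Kalman fusion estimator (DKFE) in which each sink node sends randomly chosen components of its local estimate over a channel with a constant delay. Their convergence theorem is sufficient only, and it requires every compensated local estimate to be mean-square stable. We give exact conditions for the same estimator, assuming i.i.d. selections, stabilizability with respect to the process noise, and nonsingular measurement noises. All local estimates may diverge, and no node has to be detectable. A stable subspace is attached to each node. Constant fusion weights whose error covariance forgets the initial values exist if and only if these subspaces span the state space, and this is a linear matrix inequality. Under nonsingularity assumptions on the noise-driven covariance, spanning and an orthogonality condition are together necessary and sufficient for the DKFE to converge to such a steady-state estimator from all initial values. A similar criterion characterizes exponential convergence from positive definite initial values; here spanning alone is exact if no node has a marginal mode. The exponential growth rate of the fused error from positive definite initial values is also determined. Finally, for detectable nodes and a nonsingular system matrix of order $n$, a total of $n$ transmitted components per step admits a steady-state estimator for arbitrary constant delays, and fewer components may not. Two examples are solved in closed form.
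\end{abstract}

\section{Introduction}
The state of a cyber-physical system is often monitored by several sink nodes, each of which filters its own measurements and reports to a fusion center (FC). Reports arrive late, and a channel may be too narrow for a whole state vector. In the scheme of Chen, Ho, Hu and Yu \cite{chen}, each node therefore transmits a random subset of the components of its estimate. The FC predicts what is missing and obtains one compensating state estimate (CSE) per node. The best matrix-weighted combination of the CSEs is the distributed Kalman fusion estimator (DKFE). Updating its weights is costly, so one would like to use a steady-state DKFE (SDKFE) with constant weights. This paper determines when that is possible.

\subsection{Related Work}
The matrix-weighted fusion rule is taken from Sun and Deng \cite{sun}. For the estimator considered here, the strongest convergence result known to us is \cite[Theorem 3]{chen}, which was proposed to reduce the conservatism of earlier tests based on traces and norms. It assumes that \emph{every} node is detectable and satisfies two linear matrix inequalities (LMIs) and a spectral radius bound. It concludes that the fused covariance has a limit independent of the initial values, and it obtains the SDKFE by inverting the limiting joint covariance of the CSE errors. If just one node satisfies the LMIs, \cite[Theorem 4]{chen} gives boundedness but not convergence. A condition for boundedness under denial-of-service attacks is given in \cite{dos}.

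Wu, Ding, Li and Shi \cite{wu} proved boundedness of the expected fused covariance for sensors that are only collectively observable. They transmit entire local estimates, adapt the weights to the realized packet losses, and impose a loss bound on every channel. We borrow their device of filtering only the part of the state that a node can see. Marelli et al. \cite{marelli} gave necessary and sufficient conditions for Kalman filtering with a random measurement equation, which is a different estimator from the DKFE.

Some of our tools have classical origins. Second-moment operators and their Lyapunov inequalities are standard for jump linear systems \cite{costa}. Sorting directions by growth rate is a second-moment analogue of the filtration of Furstenberg and Kifer \cite{fk}, and is related to mean-square dichotomies \cite{doan}. The different roles of singular and positive definite initial values, and of modes on the unit circle, are familiar from the Riccati equation \cite{chan}.

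\subsection{Contributions}
The LMIs of \cite{chen} force each CSE to be stable in every direction (Remark 2). Matrix weights, however, can take different directions from different nodes. The joint covariance then has no limit, so the fusion formula cannot be passed to the limit. One must also decide whether time-varying weights can cancel diverging errors. Under the model assumptions of Section II, we prove the following.
\begin{itemize}
\item One number $\rho_F$ governs the fused covariance $P(t)$. From every positive definite initial value, $(1+\Tr P(t))^{1/t}\to\max\{1,\rho_F\}$ (Theorem 1). An SDKFE exists if and only if $\rho_F<1$, that is, if and only if the stable subspaces of the nodes span $\R^n$. An LMI describes all SDKFEs (Theorem 2).
\item Under nonsingularity assumptions, we give a necessary and sufficient condition for the conclusion of \cite[Theorem 3]{chen}, and another for exponential convergence from positive definite initial values (Theorem 3, the main result). In the setting of \cite{chen}, these assumptions reduce to the invertibility already used there.
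\item For detectable nodes we derive probability selection criteria (Theorem 4). In particular, $n$ is the least total number of transmitted components that admits an SDKFE for all nonsingular system matrices and all constant delays.
\end{itemize}

Section II sets up the model, and Section III analyzes the finite-horizon covariance. Section IV contains the stability results, Section V the examples, and Section VI the conclusions. Proofs are collected in the Appendix.

\emph{Notations:} $|\cdot|$ is the Euclidean norm, $\dist$ the Euclidean distance, and $\rho$ the spectral radius. The $\ell$th unit vector is $\varepsilon_\ell$, and $I_a=\col\{I_n,\dots,I_n\}\in\R^{nL\times n}$. Symmetric matrices are compared in the semidefinite order. We write $f\lesssim g$ if $f$ is at most a constant times $g$, where the constant does not depend on the time indices or on the vectors being quantified. A sequence is \emph{exponentially small} if its norm is $\lesssim\vartheta^t$ for some $\vartheta<1$, and \emph{subexponential} if its norm is $\lesssim\mu^t$ for each $\mu>1$.

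\section{Problem Formulation}
\subsection{Dimensionality Reduction and Communication Delays}
The process and the measurements of the $L$ sink nodes are
\begin{equation}
x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t),
\end{equation}
with $x(t)\in\R^n$ and $n>1$. The noises are independent, white, zero-mean and Gaussian, with covariances $Q_w\ge0$ and $Q_{v_i}>0$. Throughout, $(A,\sqrt{Q_w})$ is stabilizable.

Let the columns of $U_i$ and $D_i$ be orthonormal bases of the undetectable subspace of $(A,C_i)$ and of its orthogonal complement. Then $C_iU_i=0$ and $AU_i=U_iA_i^u$, where all eigenvalues of $A_i^u$ have modulus at least one. Node $i$ computes
\begin{equation}\label{kf}
\hat x_i(t)=[I-K_i(t)C_i]A\hat x_i(t-1)+K_i(t)y_i(t),\qquad K_i(t)=D_i\bar K_i(t),
\end{equation}
where $\bar K_i(t)$ is the Kalman gain for the subsystem with state $D_i^\T x$. If $(A,C_i)$ is detectable, then $U_i$ is empty and \eqref{kf} is the ordinary Kalman filter used in \cite{chen}.

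The subsystem is stabilizable and detectable, so the following classical facts apply \cite{ksh}. From any initial covariance, $K_i(t)$ converges exponentially to the same limit $K_i$. The matrix $D_i^\T(I-K_iC_i)AD_i$ is Schur stable. If the initial covariance is the steady-state filtering covariance $\bar P_i$ of the subsystem, then $K_i(t)\equiv K_i$.

Node $i$ transmits $r_i$ components of $\hat x_i(t)$, where $1\le r_i<n$. They are marked by a diagonal $0$--$1$ matrix $H_i(t)$ of trace $r_i$, which equals the $h$th such matrix $H_{ih}$ with probability $\pi_{ih}$. Selections are independent over time, across nodes, and of the noises. Let $d_i\ge0$ be the delay of channel $i$, and put $m_i=d_i+1$. The CSE of \cite{chen} is
\begin{equation}\label{cse}
\hat x_i^c(t)=A^{d_i}H_i(t-d_i)\hat x_i(t-d_i)+A^{d_i}[I-H_i(t-d_i)]A\hat x_i^c(t-m_i),\qquad t\ge m_i.
\end{equation}

\subsection{Problem of Interest}
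Let $z(t)$ stack the vectors
\[
e_i(t)=x(t)-\hat x_i(t),\qquad z_{ij}(t)=A^jx(t)-\hat x_i^c(t+j)\qquad(1\le i\le L,\ 0\le j\le d_i).
\]
The vector $z(0)$ contains all initial errors. It has zero mean and is independent of the noises and selections. Its covariance $Z\ge0$ is called the \emph{initial value}. Define matrices $G$ and $J$ by
\[
Gz=\col\{z_{10},\dots,z_{L0}\},\qquad Jz=\col\{D_1^\T e_1,\dots,D_L^\T e_L\}.
\]
The gains depend on $Z$ only through the diagonal blocks of $JZJ^\T$. The vector $Gz(t)$ stacks the CSE errors, and its covariance is denoted by $\Xi(t)$. As in \cite{chen}, expectations include the selections.

A \emph{weight} is a matrix $\Omega=[\Omega_1,\dots,\Omega_L]$ with $\Omega I_a=I_n$. The estimate $\sum_i\Omega_i\hat x_i^c(t)$ has error covariance $\Omega\Xi(t)\Omega^\T$. The DKFE uses a weight $\Omega(t)$ that minimizes the trace of this matrix. Such a weight exists and is characterized by
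\begin{equation}\label{normal}
\Omega(t)\Xi(t)b=0\quad\text{for all }b\in\cK:=\ker I_a^\T .
\end{equation}
Hence $P(t):=\Omega(t)\Xi(t)\Omega^\T(t)\le\Omega\Xi(t)\Omega^\T$ for every weight $\Omega$. If $\Xi(t)>0$, then $P(t)=(I_a^\T\Xi^{-1}(t)I_a)^{-1}$.

\head{Definition 1.}
A constant weight $\Omega$ defines an \emph{SDKFE} if $\Omega\Xi(t)\Omega^\T$ converges to one and the same limit for all $Z\ge0$. The DKFE is \emph{stable} if there is an SDKFE whose limit is also the limit of $P(t)$ for all $Z\ge0$. The DKFE is \emph{exponentially convergent} if there is a matrix $P_\infty$ such that $P(t)-P_\infty$ is exponentially small for each $Z>0$.

\medskip
Stability in this sense is what \cite[Theorem 3]{chen} delivers. Our aim is to characterize all three properties.

\section{Finite-Horizon Analysis of the DKFE}
By \eqref{kf} and \eqref{cse}, for $t\ge1$,
\begin{equation}\label{rec}
\begin{aligned}
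e_i(t)&=[I-K_i(t)C_i][Ae_i(t-1)+w(t-1)]-K_i(t)v_i(t),\\
z_{ij}(t)&=z_{i,j+1}(t-1)+A^jw(t-1)\qquad(j<d_i),\\
z_{id_i}(t)&=A^{d_i}H_i(t)e_i(t)+A^{d_i}[I-H_i(t)][Az_{i0}(t-1)+w(t-1)].
\end{aligned}
\end{equation}
Write this as $z(t)=\mathbf A(t)z(t-1)+\mathbf B(t)\omega(t)$ with $\omega(t)=\col\{w(t-1),v_1(t),\dots,v_L(t)\}$. Let $\cT_t(X)=\E\{\mathbf A(t)X\mathbf A^\T(t)\}$. Let $\Theta_t$ be the covariance of $\mathbf B(t)\omega(t)$ for $t\ge1$, and set $\Theta_0=Z$. The selections at time $t$, $\omega(t)$ and $z(t-1)$ are independent, so
\begin{equation}\label{sum}
\Xi(t)=\sum_{k=0}^tW_k(t),\qquad W_k(t)=G\,\cT_t\cdots\cT_{t-k+1}(\Theta_{t-k})\,G^\T\ge0 .
\end{equation}
Let $\cT$ and $\Theta$ be the limits of $\cT_t$ and $\Theta_t$, obtained by using the gains $K_i$. The matrices
\[
W_k=G\cT^k(\Theta)G^\T,\qquad Z_N=\sum_{k=0}^{N-1}\cT^k(\Theta)
\]
describe the effect of the noise alone and do not depend on $Z$.

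Next we sort the directions at each node by growth rate. For symmetric $X$ and $u\in\R^n$, define
\begin{gather}
F_{ih}=A^{d_i}(I-H_{ih})A,\qquad \cL_i(X)=\sum_h\pi_{ih}F_{ih}XF_{ih}^\T,\\
\Gamma_i(t)=\cL_i^{\lfloor t/m_i\rfloor}(I)+A^tU_iU_i^\T(A^t)^\T,\qquad
\chi_i(u)=\limsup_{t\to\infty}\,[u^\T\Gamma_i(t)u]^{1/t}.
\end{gather}
The exponent $\chi_i$ is unchanged by nonzero scaling and satisfies $\chi_i(u+u')\le\max\{\chi_i(u),\chi_i(u')\}$. Thus the sets $\cV_i(\lambda)=\{u:\chi_i(u)\le\lambda\}$, $\lambda\ge0$, are nested subspaces, and $\chi_i$ takes finitely many values. The \emph{stable subspace} of node $i$ and the \emph{fusion radius} are
\begin{equation}
\cS_i=\{u:\chi_i(u)<1\},\qquad
\rho_F=\min\{\lambda\ge0:\ \cV_1(\lambda)+\dots+\cV_L(\lambda)=\R^n\}.
\end{equation}
In $\R^{nL}$, put $\cV(\lambda)=\prod_i\cV_i(\lambda)$ and $\cS=\prod_i\cS_i$, and let $\Gamma(t)=\diag\{\Gamma_1(t),\dots,\Gamma_L(t)\}$. Note that $\cS=\cV(\lambda_0)$ for some $\lambda_0<1$.

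The first lemma is uniform in the direction, so it can be applied to time-varying weights.

\head{Lemma 1.}
For each $\lambda>0$ there is $\beta>\lambda$ such that $\beta^t\dist^2(a,\cV(\lambda))\lesssim a^\T\Gamma(t)a$ for all $a\in\R^{nL}$ and $t\ge0$.
\pf{A.1}

\head{Lemma 2.}
There is a matrix $\Delta\ge0$ with range $\ker J$ such that, whatever the gains are,
\begin{equation}\label{free}
G\,\cT_{s+k}\cdots\cT_{s+1}(\Delta)\,G^\T=\Gamma(k)\qquad(s,k\ge0).
\end{equation}
Replacing $Z$ by $Z+\Delta$ changes $\Xi(t)$ into $\Xi(t)+\Gamma(t)$. If $Z>0$, then $\Gamma(t)\lesssim\Xi(t)$.
\pf{A.2}

\head{Lemma 3.}
Fix $Z\ge0$. There are $\theta\in(0,1)$ and $M>1$ such that, for $0\le k\le t$,
\begin{equation}\label{window}
\|W_k(t)\|\lesssim M^k,\qquad \|W_k(t)-W_k\|\lesssim M^k\theta^{t-k}.
\end{equation}
Moreover, for each $\lambda\ge0$ and $\mu>\max\{\lambda,\theta\}$,
\begin{equation}\label{upper}
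a^\T W_k(t)a\lesssim\mu^k|a|^2,\qquad a^\T W_ka\lesssim\mu^k|a|^2\qquad(a\in\cV(\lambda)).
\end{equation}
\pf{A.3}

These bounds determine the growth rate of the DKFE error.

\head{Theorem 1.}
For every $Z>0$,
\[
\lim_{t\to\infty}\,[1+\Tr P(t)]^{1/t}=\max\{1,\rho_F\}.
\]
\pf{A.4}

\section{Stability Analysis for the DKFE}
We use the notation
\[
\langle a,b\rangle_t=a^\T\Xi(t)b,\qquad \langle a,b\rangle_\infty=\sum_{k\ge0}a^\T W_kb,
\]
and write $\|a\|_t^2=\langle a,a\rangle_t$ and $\|a\|_\infty^2=\langle a,a\rangle_\infty\in[0,\infty]$. Two more subspaces are needed:
\begin{equation}
\cM=\cV(1),\qquad \cB=\{a\in\R^{nL}:\|a\|_\infty<\infty\}.
\end{equation}
The space $\cM$ consists of the directions that are at worst marginally stable. The space $\cB$ consists of those whose noise-driven variance is bounded. Both contain $\cS$; for $\cB$ this follows from \eqref{upper}.

Let the columns of $V$ be an orthonormal basis of $\cS$, and put $\Sigma=\sum_{k\ge0}V^\T W_kV$. We consider two nonsingularity conditions:
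\[
\text{(N1)}\quad GZ_NG^\T>0\ \text{ for some }N;\qquad\qquad \text{(N2)}\quad\Sigma>0 .
\]
Condition (N1) implies (N2), and (N2) is vacuous if $\cS=\{0\}$.

\head{Lemma 4.}
Fix $Z\ge0$.
\begin{itemize}
\item[(i)] For $a\in\cS$ and $b\in\cM$, the series $\langle a,b\rangle_\infty$ converges absolutely, and $\langle a,b\rangle_t-\langle a,b\rangle_\infty$ is exponentially small. For each sufficiently small $\kappa>0$ there is $\vartheta<1$ such that, for all such $a,b$,
\begin{equation}\label{headsum}
\Big|\sum_{k\le\kappa t}a^\T W_k(t)b-\langle a,b\rangle_\infty\Big|\lesssim\vartheta^t|a||b|.
\end{equation}
\item[(ii)] If $a_t\to a$ along a subsequence, then $\|a\|_\infty\le\liminf\|a_t\|_t$ along that subsequence.
\item[(iii)] Under (N2), $|a|\lesssim\|a\|_t+\dist(a,\cS)$ for all $a$ and all large $t$.
\end{itemize}
\pf{A.5}

\subsection{Existence of the Steady-State DKFE}
\head{Theorem 2.}
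For a weight $\Omega$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Omega$ defines an SDKFE.
\item[(ii)] Every column of $\Omega^\T$ lies in $\cS$.
\item[(iii)] For each $i$, $\Omega_iU_i=0$ and there is $Y_i\ge0$ with
\begin{equation}\label{lmi}
\begin{bmatrix}Y_i-\sum_h\pi_{ih}F_{ih}^\T Y_iF_{ih}&\Omega_i^\T\\ \Omega_i&I_n\end{bmatrix}\ge0 .
\end{equation}
\end{itemize}
Consequently, an SDKFE exists if and only if
\begin{equation}\label{span}
\cS_1+\dots+\cS_L=\R^n,\qquad\text{equivalently}\qquad\rho_F<1 .
\end{equation}
\pf{A.6}

The constraints in (iii) and $\sum_i\Omega_i=I_n$ are jointly affine in $(\Omega_i,Y_i)$. Hence \eqref{span} is a single LMI feasibility problem. It implies that $P(t)$ is bounded for every $Z\ge0$.

\subsection{Convergence of the DKFE to the Steady State}
Under \eqref{span} and (N2), the matrix $I_a^\T V$ has full row rank, and we can define
\begin{equation}\label{limit}
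P_*=(I_a^\T V\Sigma^{-1}V^\T I_a)^{-1},\qquad \Omega_*=P_*I_a^\T V\Sigma^{-1}V^\T .
\end{equation}
By Theorem 2 and Lemma 4(i), $\Omega_*$ defines an SDKFE with limit $P_*$. For $\cW\in\{\cS,\cB,\cM\}$, consider the orthogonality condition
\[
\mathrm O(\cW):\qquad \sum_{k\ge0}\Omega_*W_kb=0\quad\text{for all }b\in\cW\cap\cK .
\]
The series converges by the Cauchy--Schwarz inequality if $b\in\cB$, and by Lemma 4(i) if $b\in\cM$. A vector $b\in\cK$ represents a difference between CSEs. The condition says that the differences in $\cW$ are uncorrelated with the error of this SDKFE in steady state. Condition $\mathrm O(\cS)$ always holds, because for $b=V\xi$ the series equals $P_*I_a^\T V\Sigma^{-1}\Sigma\xi=P_*I_a^\T b$.

\head{Theorem 3.}
\begin{itemize}
\item[(a)] Assume (N1). The DKFE is stable if and only if \eqref{span} and $\mathrm O(\cB)$ hold. In that case $P(t)\to P_*$ and $\Omega(t)\to\Omega_*$ for every $Z\ge0$.
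\item[(b)] Assume (N2). The DKFE is exponentially convergent if and only if \eqref{span} and $\mathrm O(\cM)$ hold. In that case $P(t)-P_*$ and $\Omega(t)-\Omega_*$ are exponentially small for every $Z>0$.
\end{itemize}
\pf{A.7}

The orthogonality condition can often be omitted.

\head{Corollary 1.}
\begin{itemize}
\item[(a)] If $Z_N>0$ for some $N$, then the DKFE is stable if and only if $\rho_F<1$.
\item[(b)] Assume (N2), and assume that no $\chi_i$ takes the value $1$. The latter holds if no $\cL_i$ and no $A_i^u$ has an eigenvalue of modulus one. Then either $\rho_F<1$ and $P(t)\to P_*$ exponentially for every $Z>0$, or $\rho_F>1$ and $\Tr P(t)$ diverges exponentially for every $Z>0$.
\end{itemize}
\pf{A.8}

\head{Remark 1.}
The proofs of Theorems 1--3 use only that $(H_1(t),\dots,H_L(t))$ is a finite-valued i.i.d. sequence, independent of the noises and of $z(0)$. These theorems therefore also cover selections that are correlated across nodes, and i.i.d. packet losses, for which $H_i(t)=0$.

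\head{Remark 2.}
Theorem 3 contains \cite[Theorem 3]{chen}. For node $i$, that theorem uses a random block upper triangular matrix $\mathsf A$ whose upper left block equals $F_{ih}$ with probability $\pi_{ih}$. With $f(X)=\E\{\mathsf A^\T X\mathsf A\}$, its LMIs ask for $\mathsf D>0$, $\mathsf S>0$ and
\[
\begin{bmatrix}\mathsf X&\mathsf Y\\ \mathsf Y^\T&\mathsf Z\end{bmatrix}\ge0,\qquad
\begin{bmatrix}-\mathsf D+\mathsf X+\mathsf Y+\mathsf Y^\T+d_i\mathsf Z+\mathsf S&-\mathsf Y-d_i\mathsf Z\,\E\mathsf A\\ \ast&f(\mathsf D)+d_if(\mathsf Z)-\mathsf S\end{bmatrix}<0 .
\]
Summing the four blocks of the second matrix gives
\[
f(\mathsf D)-\mathsf D+\mathsf X+d_i\E\{(I-\mathsf A)^\T\mathsf Z(I-\mathsf A)\}<0,
\]
so $f(\mathsf D)<\mathsf D$. The upper left block of this inequality is $\sum_h\pi_{ih}F_{ih}^\T\mathsf D_{11}F_{ih}<\mathsf D_{11}$, which forces $\rho(\cL_i)<1$. With detectability, this gives $\cS_i=\R^n$ for \emph{every} $i$. Then \eqref{span} holds, and both orthogonality conditions hold because $\cS=\cB=\cM=\R^{nL}$. With $V=I$ we have $\Sigma=\lim\Xi(t)$. Both (N1) and (N2) then say that this limit is invertible, as the weight formula of \cite{chen} requires. Example 1 shows that the improvement is strict.

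\subsection{Probability Selection Criteria}
\head{Theorem 4.}
Let every pair $(A,C_i)$ be detectable.
\begin{itemize}
\item[(a)] If $A$ is nonsingular, every $A^{m_i}$ is irreducible, and all $\pi_{ih}$ are positive, then $\rho_F=\min_i\rho(\cL_i)^{1/m_i}$.
\item[(b)] If $A$ is nonsingular and $\sum_ir_i\ge n$, then for any delays there are deterministic, time-invariant selections with $\rho_F=0$.
\item[(c)] Let $A=\diag\{\alpha_1,\dots,\alpha_n\}$. Selection probabilities with $\rho_F<1$ exist if and only if $\{\ell:|\alpha_\ell|\ge1\}$ can be partitioned into possibly empty sets $\mathcal I_1,\dots,\mathcal I_L$ with
\begin{equation}\label{pack}
\sum_{\ell\in\mathcal I_i}\big(1-|\alpha_\ell|^{-2m_i}\big)<r_i\qquad(1\le i\le L).
\end{equation}
In particular, they do not exist if $\sum_ir_i<n$ and $A=\alpha I$ with $\alpha^2\ge n$.
\end{itemize}
\pf{A.9}

\head{Remark 3.}
In case (a), an SDKFE exists exactly when $\min_i\rho(\cL_i)<1$, whereas \cite[Theorem 3]{chen} needs $\max_i\rho(\cL_i)<1$. Part (b) shows that nodes can gain much more by specializing in different components.

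\section{Illustrative Examples}
\head{Example 1.}
Take the plant of \cite[Example 1]{chen}, observed by two nodes:
\[
A=\begin{bmatrix}1.25&0\\1&1.1\end{bmatrix},\quad Q_w=20I_2,\quad C_i=[0\ \ 1],\quad Q_{v_i}=2.5,\quad r_i=1,\quad d_i\ge2 .
\]
Let $\gamma_i$ be the probability that node $i$ sends its first component. In the coordinates $\xi=(A^{d_i})^\T u$, the map $u\mapsto F_{ih}^\T u$ becomes $\xi\mapsto(A^{m_i})^\T(I-H_{ih})\xi$. One random step multiplies $\col\{\E\xi_1^2,\E\xi_2^2\}$ by
\[
\begin{bmatrix}p_i&\gamma_i(A^{m_i})_{21}^2\\0&q_i\end{bmatrix},\qquad p_i=(1-\gamma_i)\,1.25^{2m_i},\quad q_i=\gamma_i\,1.1^{2m_i},
\]
where $(A^m)_{21}=(1.25^m-1.1^m)/0.15$. Since $1.25^{-6}+1.1^{-6}<0.83$, we have $\max\{p_i,q_i\}>1$ for every $\gamma_i$. Thus both CSEs diverge for $Z>0$, and the LMIs of \cite{chen} fail at both nodes for all selection probabilities.

The same matrix shows that $\cS_i$ is spanned by $\varepsilon_1$ if $p_i<1$, is spanned by $\col\{0.88^{d_i}-1,\,0.15\}$ if $\gamma_i=0$, and is $\{0\}$ otherwise. By Theorem 2, an SDKFE exists exactly when, up to exchanging the nodes,
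\[
\gamma_1=0\ \text{ and }\ \gamma_2>1-1.25^{-2m_2},\qquad\text{or}\qquad \gamma_1=\gamma_2=0\ \text{ and }\ d_1\ne d_2 .
\]
In these cases no $\chi_i$ takes the value $1$.

Condition (N2) holds as well. The second entry of $K_i$ is nonzero because $Q_w>0$. The first is nonzero because $(I-K_iC_i)A$ would otherwise have the eigenvalue $1.25$. So for $0\ne u\in\cS_i$, the noise $v_i$, which affects no other node, contributes the positive variance $2.5\,\E(\xi^\T H_i(t)K_i)^2$ at lag $d_i$. By Corollary 1(b), $P(t)$ converges exponentially from every $Z>0$, however long the delays are. In the second case, it is the difference between the delays that makes this possible.

\head{Example 2.}
This example shows that $\mathrm O(\cM)$ cannot be dropped from Theorem 3(b). Let $L=3$, $A=\sqrt2I_2$, $C_i=Q_w=Q_{v_i}=I_2$, $d_i=0$ and $r_i=1$. Then $K_i=\bar P_i=pI_2$ with $p=1/\sqrt2$. Nodes 1 and 2 always send components 1 and 2, respectively. Node 3 sends each component with probability $1/2$. Hence $\cS_1=\R\varepsilon_1$, $\cS_2=\R\varepsilon_2$, and $\chi_3(u)=1$ for $u\ne0$. Also $\rho_F=0$ and $\Sigma=pI_2$.

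With probability $2^{-k-1}$, node 3 sends a given component at one step and not during the next $k$ steps. The response to $v_3$ therefore gives $b^\T W_kb\ge p^2|b_3|^2/2$ for all $k$, where $b=\col\{b_1,b_2,b_3\}$. So $b_3=0$ on $\cB$. The unsent components of nodes 1 and 2 respond to different components of $w$, with gain $2^{k/2}$. It follows that $\cB=\cS$. Together with $\Sigma>0$, this shows that the $W_k$ have no common null vector, which is (N1). By Theorem 3(a), the DKFE is stable.

Now take $a=\Omega_*^\T\varepsilon_1=\col\{\varepsilon_1,0,0\}$ and $b=\col\{\varepsilon_1,0,-\varepsilon_1\}\in\cM\cap\cK$. For the first components, put $p'=\lim\E\{e_1e_3\}$ and $\sigma=\lim\E\{e_1z_{30}\}$. With $g=1-p$, we have $p=g(2p+1)$, and \eqref{rec} gives
\[
p'=g^2(2p'+1),\qquad \sigma=\tfrac12p'+\tfrac12g(2\sigma+1).
\]
Thus $p'\approx0.104$ and $\langle a,b\rangle_\infty=p-\sigma=(p-p')/(2p)>0$. Condition $\mathrm O(\cM)$ fails, so the DKFE is not exponentially convergent.

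\section{Conclusions}
For i.i.d. selections and constant delays, a steady-state fusion estimator exists exactly when the stable subspaces of the nodes span the state space. No individual CSE has to be stable. Under (N1) and (N2), respectively, one further orthogonality condition characterizes stability and exponential convergence of the DKFE. We have not characterized convergence when the relevant nonsingularity condition fails. Nor have we characterized slower than exponential convergence of $P(t)$ to a limit that no SDKFE attains.

\section*{Appendix}

\subsection*{A.1: Proof of Lemma 1}
Consider any operator $\cL(X)=\sum_h\pi_hF_hXF_h^\T$, where the probabilities $\pi_h$ are positive. Fix $\nu>0$, and let $\cW$ be the subspace of all $u$ with $\limsup_k[u^\T\cL^k(I)u]^{1/k}\le\nu$. We first prove that, for some $\nu_1>\nu$,
\begin{equation}\label{dich}
\nu_1^k\dist^2(u,\cW)\lesssim u^\T\cL^k(I)u .
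\end{equation}
We may assume $\cW^\perp\ne\{0\}$. Since $u^\T\cL^{k+1}(I)u\ge\pi_h(F_h^\T u)^\T\cL^k(I)(F_h^\T u)$, the space $\cW$ is invariant under every $F_h^\T$. Let the columns of $R$ be an orthonormal basis of $\cW^\perp$. Then $F_hR=R\bar F_h$ with $\bar F_h=R^\T F_hR$. Put $\bar\cL(X)=\sum_h\pi_h\bar F_hX\bar F_h^\T$.

We claim that $\bar\cL(X)>\nu X$ for some $X\ge0$. Suppose not. Then the convex cone $\{\bar\cL(X)-\nu X:X\ge0\}$ is disjoint from the open cone of positive definite matrices. Separating the two cones gives $Y\ge0$, $Y\ne0$, with $\sum_h\pi_h\bar F_h^\T Y\bar F_h\le\nu Y$. Choose $y_0\ne0$ with $y_0y_0^\T\le Y$.

Let $F(1),F(2),\dots$ be independent, each equal to $F_h$ with probability $\pi_h$. Set $u_0=Ry_0$ and $u_k=F^\T(k)u_{k-1}$, so that $\E|u_k|^2=u_0^\T\cL^k(I)u_0$. The vectors $y_k=R^\T u_k$ evolve under the matrices $\bar F_h^\T$, whence $\E|y_k|^2\le\nu^k\Tr Y$. The remainders $u_k'=u_k-Ry_k\in\cW$ satisfy $u_0'=0$ and
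\[
u_k'=F^\T(k)u_{k-1}'+g_k,\qquad g_k=(I-RR^\T)F^\T(k)Ry_{k-1}\in\cW .
\]
Here $\E|g_k|^2\lesssim\nu^k$, and $g_k$ is independent of the later matrices. Let $\mu>\nu$. Expansion in a basis gives $u^\T\cL^j(I)u\lesssim\mu^j|u|^2$ on $\cW$. Minkowski's inequality then yields
\[
(\E|u_k'|^2)^{1/2}\lesssim\sum_{j=1}^k\mu^{(k-j)/2}\nu^{j/2}\lesssim\mu^{k/2}.
\]
As $\mu>\nu$ is arbitrary, $u_0\in\cW$. This contradicts $0\ne u_0\in\cW^\perp$ and proves the claim.

The inequality in the claim is strict. After perturbing and scaling $X$, we therefore have $0<X\le I$ and $\bar\cL(X)\ge\nu_1X$ for some $\nu_1>\nu$. Hence $\cL^k(I)\ge R\bar\cL^k(X)R^\T\ge\nu_1^kRXR^\T$, which is \eqref{dich}.

Apply \eqref{dich} to $\cL_i$, with terms of probability zero omitted, and with $\nu=\lambda^{m_i}$. Apply it also to $X\mapsto A_i^uX(A_i^u)^\T$ with $\nu=\lambda$. Call the two subspaces $\cW'$ and $\cW''$. For some $\beta_i>\lambda$,
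\[
\beta_i^t\big[\dist^2(u,\cW')+\dist^2(U_i^\T u,\cW'')\big]\lesssim u^\T\Gamma_i(t)u .
\]
The bracket is a nonnegative quadratic form with kernel $\cV_i(\lambda)$. It therefore dominates a positive multiple of $\dist^2(u,\cV_i(\lambda))$. Sum over $i$ and take $\beta=\min_i\beta_i$. \hfill$\square$

\subsection*{A.2: Proof of Lemma 2}
Take mutually independent standard Gaussian vectors $\xi_i$ and $\zeta_{ij}$, independent of the selections. Let $\Delta$ be the covariance of the vector with blocks $e_i=U_i\xi_i$ and $z_{ij}=A^jU_i\xi_i+\zeta_{ij}$. Its range is $\ker J$.

Start \eqref{rec} from this vector at time $s$, with the noises set to zero. Because $C_iA^kU_i=0$, the response to $\xi_i$ is $e_i(s+k)=A^kU_i\xi_i$ and $z_{ij}(s+k)=A^{k+j}U_i\xi_i$, for all gains and selections. The response of $z_{i0}(s+k)$ to the $\zeta_{ij}$ is $\zeta_{i,\,k\bmod m_i}$ multiplied by $\lfloor k/m_i\rfloor$ independent copies of $A^{d_i}[I-H_i(t)]A$. Taking covariances gives \eqref{free}.

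Since $J\Delta J^\T=0$, adding $\Delta$ to $Z$ does not change the gains. The second assertion now follows from \eqref{sum} and \eqref{free}. If $Z>0$, then $\Delta\lesssim Z$, and so $\Gamma(t)\lesssim W_t(t)\le\Xi(t)$. \hfill$\square$

\subsection*{A.3: Proof of Lemma 3}
For $t\ge1$, both $\cT_t$ and $\Theta_t$ are polynomial in the gains at time $t$. So they are bounded, and they differ from their limits by $O(\theta^t)$ for some $\theta<1$. Replacing the $k+1$ factors in \eqref{sum} by their limits one at a time proves \eqref{window}, for $M$ large enough.

Put $s=t-k$. Then $W_k(t)$ is the covariance of $G\phi(t)$, where $\phi(\tau)=\mathbf A(\tau)\phi(\tau-1)$ for $\tau>s$, and $\phi(s)$ has zero mean, has covariance $\Theta_s$, and is independent of the selections. By \eqref{rec}, $J\mathbf A(\tau)=\Phi(\tau)J$, where $\Phi(\tau)$ is block diagonal with blocks $D_i^\T[I-K_i(\tau)C_i]AD_i$. In particular, $\ker J$ is invariant under $\mathbf A(\tau)$.

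Let $\Pi=J^\T J$, the orthogonal projector onto $(\ker J)^\perp$. The matrices $\Phi(\tau)$ converge to a Schur stable matrix. After enlarging $\theta<1$, we thus have $\E|\Pi\phi(\tau)|^2\lesssim\theta^{\tau-s}$ uniformly in $s$. By invariance of $\ker J$,
\[
\phi(t)=\Pi\phi(t)+\sum_{\tau=s}^t\mathbf A(t)\cdots\mathbf A(\tau+1)g(\tau),
\]
where $g(s)=(I-\Pi)\phi(s)$ and $g(\tau)=(I-\Pi)\mathbf A(\tau)\Pi\phi(\tau-1)$ for $\tau>s$.

Each $g(\tau)$ lies in $\ker J$, the range of $\Delta$, so $\E\{g(\tau)g^\T(\tau)\}\lesssim\theta^{\tau-s}\Delta$. It is independent of the matrices that multiply it. By \eqref{free} and Minkowski's inequality,
\[
[a^\T W_k(t)a]^{1/2}\lesssim\theta^{k/2}|a|+\sum_{j=0}^k\theta^{(k-j)/2}[a^\T\Gamma(j)a]^{1/2}.
\]
On $\cV(\lambda)$ we have $a^\T\Gamma(j)a\lesssim\mu^j|a|^2$. Since $\mu>\theta$, the first bound in \eqref{upper} follows. Letting $t\to\infty$ gives the second. \hfill$\square$

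\subsection*{A.4: Proof of Theorem 1}
By the definition of $\rho_F$, there is a weight $\Omega$ such that the columns of $\Omega^\T$ lie in $\cV(\rho_F)$. For each $\mu>\max\{1,\rho_F\}$, \eqref{sum} and \eqref{upper} give $\Tr P(t)\le\Tr(\Omega\Xi(t)\Omega^\T)\lesssim\mu^t$. This proves the upper bound, and it proves the theorem if $\rho_F\le1$.

Otherwise let $1<\lambda<\rho_F$. Choose a unit vector $c$ orthogonal to all $\cV_i(\lambda)$, and put $a_t=\Omega^\T(t)c$. The vector $I_ac$ is orthogonal to $\cV(\lambda)$, has norm $\sqrt L$, and satisfies $a_t^\T I_ac=1$. Thus $\dist^2(a_t,\cV(\lambda))\ge1/L$. Lemmas 1 and 2 give $\lambda^t\lesssim a_t^\T\Xi(t)a_t\le\Tr P(t)$. Let $\lambda$ increase to $\rho_F$. \hfill$\square$

\subsection*{A.5: Proof of Lemma 4}
(i) Apply \eqref{upper} on $\cS$ with some $\mu_1<1$, and on $\cM$ with some $\mu_2\in(1,1/\mu_1)$. By the Cauchy--Schwarz inequality, both $|a^\T W_k(t)b|$ and $|a^\T W_kb|$ are $\lesssim(\mu_1\mu_2)^{k/2}|a||b|$. So the series converges, and both sums over $k>\kappa t$ are exponentially small, uniformly for unit vectors $a,b$. If $M^\kappa\theta^{1-\kappa}<1$, then $\sum_{k\le\kappa t}\|W_k(t)-W_k\|$ is exponentially small by \eqref{window}. Both claims follow.

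(ii) For $t\ge N$ we have $\|a_t\|_t^2\ge\sum_{k\le N}a_t^\T W_k(t)a_t$. The right side tends to $\sum_{k\le N}a^\T W_ka$ along the subsequence. Let $N\to\infty$.

(iii) By (N2), $\sum_{k\le N}V^\T W_kV>0$ for some $N$. Define the seminorms $q_t(a)=[\sum_{k\le N}a^\T W_k(t)a]^{1/2}$, which satisfy $q_t(a)\le\|a\|_t$. By \eqref{window}, $q_t(a)\lesssim|a|$ for all $a$, and $|a|\lesssim q_t(a)$ on $\cS$ for large $t$. If $a'$ is the orthogonal projection of $a$ on $\cS$, then $|a'|\lesssim q_t(a)+q_t(a-a')\lesssim\|a\|_t+|a-a'|$. \hfill$\square$

\subsection*{A.6: Proof of Theorem 2}
The sequence $u^\T\cL_i^k(I)u$ satisfies a linear recurrence with constant coefficients. If it tends to zero, it therefore does so exponentially. Also, $U_i^\T(A^t)^\T u=[(A_i^u)^t]^\T U_i^\T u$ tends to zero only if $U_i^\T u=0$. Hence
\begin{equation}\label{char}
u\in\cS_i\iff u^\T\Gamma_i(t)u\to0\iff U_i^\T u=0\ \text{ and }\ \sum_ku^\T\cL_i^k(I)u<\infty .
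\end{equation}

If (i) holds, compare the initial values $Z$ and $Z+\Delta$. Lemma 2 gives $\Omega\Gamma(t)\Omega^\T\to0$, and \eqref{char} gives (ii). Conversely, (ii) implies (i) by Lemma 4(i), because the $W_k$ do not depend on $Z$.

Let $\cL_i^*(Y)=\sum_h\pi_{ih}F_{ih}^\T YF_{ih}$. By a Schur complement, \eqref{lmi} reads $Y_i\ge\cL_i^*(Y_i)+\Omega_i^\T\Omega_i$. A solution $Y_i\ge0$ dominates every partial sum of $\sum_k(\cL_i^*)^k(\Omega_i^\T\Omega_i)$. If this series converges, its sum is a solution. The $k$th term has trace $\Tr(\Omega_i\cL_i^k(I)\Omega_i^\T)$, so \eqref{char} shows that (ii) and (iii) are equivalent.

Finally, a weight satisfying (ii) exists exactly when $I_a^\T\cS=\R^n$, which is \eqref{span}. \hfill$\square$

\subsection*{A.7: Proof of Theorem 3}
Fix $c\in\R^n$ and put $a_t=\Omega^\T(t)c$, so that $I_a^\T a_t=c$ and $\|a_t\|_t^2=c^\T P(t)c$. Whenever \eqref{span} is known, also put $a=\Omega_*^\T c\in\cS$ and $\delta_t=a-a_t\in\cK$. By Lemma 4(i), $\|a\|_t^2$ converges exponentially to $\|a\|_\infty^2=c^\T P_*c$. By \eqref{normal},
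\begin{gather}
\|\delta_t\|_t^2=\langle a,\delta_t\rangle_t=\|a\|_t^2-c^\T P(t)c,\label{gap}\\
|\langle a,b\rangle_t|=|\langle\delta_t,b\rangle_t|\le\|\delta_t\|_t\|b\|_t\qquad(b\in\cK).\label{cs}
\end{gather}
By $\mathrm O(\cS)$,
\begin{equation}\label{best}
\|a'\|_\infty^2\ge c^\T P_*c\quad\text{whenever }a'\in\cS\text{ and }I_a^\T a'=c .
\end{equation}

\emph{Sufficiency in (a).}
Fix $Z\ge0$. By (N1) and \eqref{window}, $I\lesssim\Xi(t)$ for large $t$. Since $\|a_t\|_t\le\|a\|_t$, the sequence $a_t$ is bounded. Let $a'$ be a limit point. Lemma 4(ii) gives $\|a'\|_\infty\le\|a\|_\infty$, so $a'-a\in\cB\cap\cK$. By $\mathrm O(\cB)$,
\[
\|a'\|_\infty^2=\|a\|_\infty^2+\|a'-a\|_\infty^2 .
\]
Hence $\|a'-a\|_\infty=0$, and (N1) gives $a'=a$. Thus $a_t\to a$. Lemma 4(ii) and $\|a_t\|_t\le\|a\|_t$ now give $c^\T P(t)c\to c^\T P_*c$. As $c$ is arbitrary, $\Omega(t)\to\Omega_*$ and $P(t)\to P_*$. Since $\Omega_*$ defines an SDKFE with limit $P_*$, the DKFE is stable.

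\smallskip
\emph{Necessity in (a).}
Let $\Omega$ define an SDKFE whose limit $P_\infty$ is also that of $P(t)$. Theorem 2 gives \eqref{span} and $\Omega^\T c\in\cS$. Lemma 4(i) and \eqref{best} give $P_\infty\ge P_*$, and \eqref{gap} gives $P_\infty\le P_*$. Therefore $\|\delta_t\|_t\to0$ for every $Z\ge0$.

We now construct an initial value that yields constant gains and lies in the range reached by the noise. With the gains $K_i$, the vector $Jz(t)$ obeys a stable time-invariant recursion. So $JZ_NJ^\T$ increases to a limit $\Lambda$, whose diagonal blocks are the $\bar P_i$. The ranges of these matrices are nested, so we can fix $N$ for which $JZ_NJ^\T$ and $\Lambda$ have the same range. With $\dagger$ denoting the pseudoinverse, take
\[
Z=R\Lambda R^\T,\qquad R=Z_NJ^\T(JZ_NJ^\T)^\dagger .
\]
Then $JZJ^\T=\Lambda$, so the gains are constant and $\Xi(t)=\sum_{k<t}W_k+G\cT^t(Z)G^\T$. Also $Z\lesssim Z_N$, since the range of $Z$ lies in that of $Z_N$. For $b\in\cB$,
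\[
b^\T G\cT^t(Z)G^\T b\lesssim\sum_{k=t}^{t+N-1}b^\T W_kb\to0 .
\]
Hence $\|b\|_t\to\|b\|_\infty$ on $\cB$, and $\langle a,b\rangle_t\to\langle a,b\rangle_\infty$ by polarization. For $b\in\cB\cap\cK$, \eqref{cs} shows that this limit is zero. This is $\mathrm O(\cB)$.

\smallskip
\emph{Sufficiency in (b).}
Fix $Z>0$. Lemma 1 with $\lambda=1$ and Lemma 2 give $\beta>1$ such that
\begin{equation}\label{near}
\dist(b,\cM)\lesssim\beta^{-t/2}\|b\|_t\qquad(b\in\R^{nL}).
\end{equation}
For $\mu>1$, the same lemmas with $\lambda=\mu^{-2}$ give $\dist(b,\cS)\lesssim\mu^t\|b\|_t$, because $\cV(\lambda)\subseteq\cS$. By Lemma 4(iii), for large $t$,
\begin{equation}\label{coer}
|b|\lesssim\mu^t\|b\|_t\qquad(b\in\R^{nL}).
\end{equation}

By \eqref{gap}, $\|\delta_t\|_t$ is bounded, so $\delta_t$ is subexponential by \eqref{coer}. Write $\delta_t=\delta_t'+\delta_t''$, where $\delta_t'$ is the orthogonal projection of $\delta_t$ on $\cM\cap\cK$. On $\cK$, the seminorms $\dist(\cdot,\cM)$ and $\dist(\cdot,\cM\cap\cK)$ have the same kernel and are thus equivalent. So \eqref{near} gives $|\delta_t''|\lesssim\beta^{-t/2}$.

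Choose $\kappa>0$ so small that \eqref{headsum} holds and $M^\kappa<\beta^{1/2}$. By \eqref{gap},
\[
\|\delta_t\|_t^2=\sum_{k\le\kappa t}a^\T W_k(t)\delta_t'+\sum_{k\le\kappa t}a^\T W_k(t)\delta_t''+\sum_{\kappa t<k\le t}a^\T W_k(t)\delta_t .
\]
Each of the three sums is exponentially small:
\begin{itemize}
\item Condition $\mathrm O(\cM)$ gives $\langle a,\delta_t'\rangle_\infty=0$. By \eqref{headsum}, the modulus of the first sum is $\lesssim\vartheta^t|\delta_t|$, and $\delta_t$ is subexponential.
\item By \eqref{window}, the modulus of the second sum is $\lesssim M^{\kappa t}\beta^{-t/2}$.
\item By the Cauchy--Schwarz inequality, the modulus of the third sum is at most $[\sum_{\kappa t<k\le t}a^\T W_k(t)a]^{1/2}\|\delta_t\|_t$. The bracket is exponentially small by \eqref{upper}, since $a\in\cS$.
\end{itemize}
Thus $\|\delta_t\|_t$ is exponentially small. By \eqref{gap}, so is $c^\T(P(t)-P_*)c$. By \eqref{coer} with $\mu$ close to one, so is $\delta_t=(\Omega_*-\Omega(t))^\T c$. As $c$ is arbitrary, the assertion follows.

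\smallskip
\emph{Necessity in (b).}
Let $P_\infty$ be the common limit. Use the initial value $I+\Delta$, and mark the quantities belonging to the initial value $I$ by the superscript $0$. By Lemma 2 and optimality,
\[
a_t^\T\Gamma(t)a_t=c^\T P(t)c-a_t^\T\Xi^0(t)a_t\le c^\T[P(t)-P^0(t)]c\lesssim\vartheta^t
\]
for some $\vartheta\in(0,1)$. Lemma 1 with $\lambda=\vartheta$ gives $\dist(a_t,\cS)\to0$. By Lemma 4(iii), $a_t$ is bounded. Any limit point $a'$ lies in $\cS$ and satisfies $I_a^\T a'=c$. Since $c$ is arbitrary, \eqref{span} holds.

By \eqref{best} and Lemma 4(ii), $c^\T P_*c\le\|a'\|_\infty^2\le c^\T P_\infty c$. With \eqref{gap}, this gives $P_\infty=P_*$ and shows that $\|\delta_t\|_t$ is exponentially small. For $b\in\cM\cap\cK$, the sequence $\|b\|_t$ is subexponential by \eqref{upper}. So \eqref{cs} gives $\langle a,b\rangle_t\to0$. By Lemma 4(i), $\langle a,b\rangle_\infty=0$, which is $\mathrm O(\cM)$. \hfill$\square$

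\subsection*{A.8: Proof of Corollary 1}
(a) If $Z_N>0$, then (N1) holds and $\Delta\lesssim Z_N$. For $b\in\cB$, \eqref{free} with the constant gains gives $b^\T\Gamma(t)b\lesssim\sum_{k=t}^{t+N-1}b^\T W_kb\to0$. By \eqref{char}, $\cB=\cS$. So $\mathrm O(\cB)$ is automatic in Theorem 3(a).

(b) If no $\chi_i$ takes the value $1$, then $\cM=\cS$ and $\rho_F\ne1$. Apply Theorems 1 and 3(b). For the spectral test, note that $\chi_i(u)$ is the larger of the growth rates of the two terms of $u^\T\Gamma_i(t)u$. By the Jordan form, the first rate is $0$ or $|\nu|^{1/m_i}$ for an eigenvalue $\nu$ of $\cL_i$. The second is $0$ or $|\nu|^2$ for an eigenvalue $\nu$ of $A_i^u$. \hfill$\square$

\subsection*{A.9: Proof of Theorem 4}
(a) Put $B=(A^{m_i})^\T$ and $\cW=(A^{d_i})^\T\cV_i(\lambda)$. As in A.1, $\cV_i(\lambda)$ is invariant under every $F_{ih}^\T$. So $\cW$ is invariant under every $B(I-H_{ih})$. The matrices $I-H_{ih}$ have nonzero trace, and their differences span the diagonal matrices of trace zero. Hence $BX\cW\subseteq\cW$ for every diagonal $X$.

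Taking $X=I$ gives $B\cW=\cW$, and then $X\cW\subseteq\cW$ for every diagonal $X$. Thus $\cW$ is a coordinate subspace invariant under $B$. By irreducibility it is $\{0\}$ or $\R^n$. Therefore $\chi_i$ is constant on nonzero vectors, with value $\limsup_k[\Tr\cL_i^k(I)]^{1/(km_i)}$. This equals $\rho(\cL_i)^{1/m_i}$ by Gelfand's formula, because $\pm\cL_i^k(X)\le\|X\|\cL_i^k(I)$ for symmetric $X$.

(b) If node $i$ always sends component $\ell$, then $u_{i\ell}=(A^{-d_i})^\T\varepsilon_\ell$ satisfies $u_{i\ell}^\T A^{d_i}[I-H_i(t)]A=0$. So $u_{i\ell}\in\cV_i(0)$. For each $i$, the vectors $u_{i1},\dots,u_{in}$ form a basis of $\R^n$. Treat the nodes in turn. If the vectors chosen so far span a space of dimension $k$, the exchange lemma provides $r_i$ vectors of the $i$th basis that raise the dimension to $\min\{n,k+r_i\}$. The final dimension is $n$, so $\rho_F=0$.

(c) Let $\gamma_{i\ell}$ be the probability that node $i$ sends component $\ell$. Then $\cL_i^k(I)$ is diagonal, with entries $[(1-\gamma_{i\ell})\alpha_\ell^{2m_i}]^k$. So \eqref{span} holds exactly when each $\ell$ with $|\alpha_\ell|\ge1$ has a node $i$ with $\gamma_{i\ell}>1-|\alpha_\ell|^{-2m_i}$. Assigning each such $\ell$ to one such node gives \eqref{pack}, since $\sum_\ell\gamma_{i\ell}=r_i$.

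Conversely, assume \eqref{pack}. Take the vector with entries $1-|\alpha_\ell|^{-2m_i}$ on $\mathcal I_i$ and zero elsewhere. Move it toward $\col\{1,\dots,1\}$ until its entries sum to $r_i$; every entry strictly increases. The polytope $\{\gamma\in[0,1]^n:\sum_\ell\gamma_\ell=r_i\}$ has the diagonals of the $H_{ih}$ as its vertices. The resulting vector is thus realized by some selection probabilities, and \eqref{span} holds.

Finally, let $A=\alpha I$ with $\alpha^2\ge n$. A set with at least $r_i+1$ elements makes the sum in \eqref{pack} at least $(r_i+1)(1-1/n)\ge r_i$. So \eqref{pack} forces $\mathcal I_i$ to have at most $r_i$ elements, and hence $n\le\sum_ir_i$. \hfill$\square$

\end{document}
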